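# STALE REJOINS LIMIT CONSENSUS MOMENTUM: NEAR-TIGHT BOUNDS FOR LINEAR EXTRAPOLATION OF PARAMETER AVERAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parameter averaging tolerates unreliable workers because a worker that returns with stale weights can simply be averaged in. PACE adds momentum recovered from the averages themselves. We show that these two features conflict. We study local gradient descent on strongly convex objectives with condition number $\kappa$, using a shared additive assist and undelayed exchanges. At most a fraction $\alpha\le1/4$ of the $N$ workers is absent at once, each for at most $\tau$ steps. *a)* With equally spaced exchanges at most $\tau$ steps apart, no time-invariant linear momentum rule improves the rate of gradient descent by more than a factor $2(1-\alpha)/\alpha$. *b)* With an exchange at every step, $N\ge4\tau/\alpha$ and $\tau\le\alpha(\kappa-1)/16$, every linear rule needs $\Omega(\sqrt{\kappa(1+\alpha\tau)}\log(1/\varepsilon))$ steps to reach a small relative error $\varepsilon$, whatever its memory or coefficient schedule. In the second setting we give a rule that matches the bound up to logarithmic factors on all smooth strongly convex objectives.

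## 1 INTRODUCTION

PACE (Anonymous, 2026) is built on two observations. State averaging needs no rejoining protocol, since a stale worker is pulled back by later averages. Consecutive averages also reveal the motion of the fleet, which can be fed back as momentum without another message. The analysis of PACE treats this assist as a bounded perturbation, and its convergence theorem neither shows acceleration nor models absences. We ask how much acceleration any improvement of the method could guarantee while keeping both features.

The obstacle is that an average does not say why it moved. A returning worker pulls it toward an old position, and curvature can produce the same pull. Acceleration depends on responding correctly to curvature as small as $1/\kappa$, so a small stale mass is enough to interfere with it.

We turn this ambiguity into lower bounds. They use one-dimensional quadratics, identical data and exact gradients. Every gradient is fresh, and at least three quarters of the fleet computes at every step. The slowdown comes entirely from admitting stale states to the average.

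**Contributions.** In the shared-assist model of Section 3, we prove the following. (i) With equal rounds, a time-invariant linear rule has rate at most $2(1-\alpha)/(\alpha\kappa)$, even if absences last one round. With two of eight workers absent, the speedup is at most six. (ii) For large enough fleets and $\tau\lesssim\alpha\kappa$, all linear rules obey a $\sqrt{\kappa(1+\alpha\tau)}$ lower bound. This bound allows local steps and irregular refresh gaps of at most $\tau$ steps. (iii) With a dense exchange at every step, an anchored rule attains the bound up to logarithms. For fixed $\alpha$ and $\tau$, it improves on every time-invariant linear rule by a factor of nearly $\sqrt\kappa$.

## 2 RELATED WORK

**State averaging and outer momentum.** SPARTA (Beton et al., 2025) averages random coordinates, and LOSCAR-SGD (Maziane et al., 2026) analyzes sparse averaging with overlap and unequal speeds. DiLoCo (Douillard et al., 2023) applies momentum to synchronized changes, whereas PACE extracts it from states. Zaccone et al. (2025) prove limits on momentum under cyclic participation that arise from heterogeneous data. We know of no earlier bound on the acceleration attainable from averages that contain stale states.

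**Acceleration under asynchrony.** The closest lower bound is that of Arjevani et al. (2020): delaying every gradient by $\tau$ steps raises the optimal complexity to order $\tau\sqrt\kappa$. It does not apply here, because no gradient is delayed. Gürbüzbalaban et al. (2026) and Nguyen-Trung & Tran-Dinh (2025) design accelerated methods for stale oracles. Chow et al. (2021) analyze asynchronous second-order Richardson iteration, and the parameter range for which they prove convergence excludes the optimal tuning on ill-conditioned problems. Our bounds cover entire classes of rules (Table 1).

Table 1: Optimal number of steps, ignoring logarithms, with one dense exchange per step.

| Setting | Steps | Conditions |
|---|---|---|
| No faults (Nesterov, 2004) | $\sqrt\kappa$ | |
| Delayed gradients (Arjevani et al., 2020) | $\tau\sqrt\kappa$ | |
| Stale rejoins, time-invariant linear rules (ours) | $\sqrt\kappa+\alpha\kappa$ | $\tau\le\sqrt\kappa+\alpha\kappa$ |
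| Stale rejoins, all linear rules (ours) | $\sqrt{\kappa(1+\alpha\tau)}$ | $\tau\le\alpha(\kappa-1)/16$, $N\ge4\tau/\alpha$ |

**Techniques.** We use the polynomial method for oblivious algorithms (Arjevani & Shamir, 2016). We also use the gain-margin argument of Tannenbaum (1980), which Ugrinovskii et al. (2023) applied to momentum methods. Our outer loop is the accelerated proximal scheme of Güler (1992) and Lin et al. (2015). The inner analysis starts from the distance recursion of Alvarez & Attouch (2001). The new ingredients are an absence schedule that lowers the polynomial degree and a stability proof for momentum under arbitrary rejoins.

## 3 PROBLEM SETTING

The objective $f:\mathbb R^d\to\mathbb R$ is $1$-smooth and $1/\kappa$-strongly convex, with $\kappa\ge4$ and minimizer $x^\star$. The step size is absorbed into $f$. There are $N$ equally weighted workers, all starting at $x_0$.

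Round $k$ lasts $H_k$ ticks. At each tick, every active worker applies
$$\theta\leftarrow\theta+q_k-\nabla f(\theta+q_k),\tag{1}$$
where $q_k$ is the shared assist. The round ends with exchange $k$, whose participants replace their parameters by their average $x_k$. We count initialization as exchange $0$ and put $x_j=x_0$ for $j<0$.

**Absences.** A participant of exchange $j$ may leave immediately afterwards and return at exchange $k>j$. It is *absent* in rounds $j+1,\dots,k$ and contributes its frozen state $x_j$ to exchange $k$. In an *$(\alpha,\tau)$-schedule*, at most $\alpha N$ workers are absent in each round, and each absence lasts at most $\tau$ ticks. Throughout, $\alpha\le1/4$, and $\alpha N$ and $\tau$ are positive integers.

**Rules.** A *rule* computes $q_k$ from $x_0,\dots,x_{k-1}$, and its output $\hat x$ from all the averages. It is *linear* if these are linear combinations whose coefficients are fixed in advance. The coefficients may depend on $k$, $\kappa$, $\alpha$, $\tau$, $N$, the horizon and the round lengths. A linear rule is *time-invariant* if
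$$q_k=\sum_{j\ge1}\ell_j\,(x_{k-j}-x_{k-j-1}).$$

A rule *reaches accuracy $\varepsilon$ in $T$ ticks* if its output at that time satisfies $\|\hat x-x^\star\|\le\varepsilon\|x_0-x^\star\|$ for every objective, starting point and schedule. It has *rate* $\gamma$ if $\|x_k-x^\star\|\le Ce^{-\gamma(H_1+\dots+H_k)}\|x_0-x^\star\|$ for all of these, with a single constant $C$.

**Relation to PACE.** Take PACE with gradient steps, an unclipped additive assist and no delay. As in its own analysis, let the assist be common to all workers. On one coordinate, with EMA coefficient $\mu$, coupling $\lambda$ and period $R$, it reads
$$q_k=\lambda M_{k-1},\qquad M_k=\mu M_{k-1}+(1-\mu)\frac{x_k-x_{k-1}-H_kq_k}{H_k/R}.$$
Here $H_k$ is the gap between refreshes of that coordinate. This rule is linear for every realization of the mask, and time-invariant when the gaps are equal.

## 4 METHOD

### 4.1 Stale states imitate curvature

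Let $H_k=1$ and $y=x_{k-1}+q_k$. If a fraction $w$ of the participants holds an old average $x_s$, then
$$x_k=y-\big[(1-w)\nabla f(y)+w(y-x_s)\big].$$
The returning workers act as a quadratic penalty centered at $x_s$. An absent mass $\alpha$ can sustain $w\approx\alpha/\tau$ for $\tau$ ticks.

Our hard schedule uses this penalty to raise every curvature below about $\alpha/\tau$ to the same value. For $\tau$ ticks, the averages then depend on $f$ only through $\nabla f(x_s)$. The rule effectively has one gradient per $\tau$ ticks on a problem with condition number $\alpha\kappa/\tau$. This suggests a cost of $\tau\sqrt{\alpha\kappa/\tau}$, which Theorem 2 confirms.

### 4.2 Anchored extrapolation

The matching rule adds such a penalty deliberately, around an anchor that it controls. Within a phase it caps the momentum horizon at order $1/\alpha$. It moves the anchor only after the stale states have caught up.

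We may assume $\tau\ge2$, since increasing $\tau$ only adds schedules. With the absolute constant $c_0$ of Lemma 2, set
$$G=\max\{1,\min\{\tau,\lfloor c_0/\alpha\rfloor\}\},\quad \beta=1-\frac1G,\quad m=\frac1{G\tau},\quad \sigma=\frac1{\sqrt{1+m(\kappa-1)}}.$$

**Algorithm 1** Anchored extrapolation, with one exchange per tick. $C_1$ is a large absolute constant.

1. Set $z_{-1}=z_0=x_0$.
2. For phases $i=1,2,\dots$:
   - Set the anchor $c\leftarrow z_{i-1}+\frac{1-\sigma}{1+\sigma}(z_{i-1}-z_{i-2})$.
   - At each of the next $\lceil C_1\tau\log(\tau\kappa)\rceil$ ticks $t$, put $y_t=x_{t-1}+\beta(x_{t-1}-x_{t-2})$ and use $q_t=(1-m)y_t+mc-x_{t-1}$.
   - Let $z_i$ be the last average of the phase.
3. Output the last $z_i$.

## 5 ANALYSIS

We first note that a shared buffer is a real assumption. We then give the lower bounds, two extensions beyond shared linear rules, and the matching upper bounds. Appendix A contains the proofs.

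**Lemma 1** (Private echoes). *In Algorithm 1 of PACE, consider a coordinate with additive assist and constant $\lambda$. If two full-speed workers are present from one observation of this coordinate through the next, the difference of their buffers is multiplied by $\mu-\mu_{\rm eff}$, where $\mu_{\rm eff}=\lambda R(1-\mu)$.*

**Theorem 1** (Time-invariant rules). *Let $H_k\equiv H\le\tau$. The rate of any time-invariant linear rule satisfies*
$$\gamma\le\min\Big\{\frac{2(1-\alpha)}{\alpha\kappa},\ \frac4{\sqrt\kappa}\Big\}.$$

**Theorem 2** (All linear rules). *Let $\tau\le\alpha(\kappa-1)/16$. Suppose that each round lasts at most $\tau$ ticks, and that any $\tau$ consecutive ticks contain at most $\alpha N/4$ complete rounds. A linear rule that reaches accuracy $\varepsilon$ in $T$ ticks has*
$$T\ge\max\Big\{\frac{\sqrt{\alpha\tau(\kappa-1)}}{32}\Big(\log\frac1\varepsilon-4\Big),\ \frac{\sqrt\kappa}4\log\frac1\varepsilon\Big\}.$$
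*This remains true if its coefficients may depend on the number of participants in each past exchange.*

**Proposition 1** (Private buffers). *Let $H_k\equiv H\le\tau$. Allow each worker its own assist, requiring only that workers who have never been absent follow the rule. If the coefficients and the guarantee are the same for all $N$ and do not use participant counts, the bound of Theorem 1 still holds for time-invariant rules. For $\tau\le\alpha(\kappa-1)/16$, so does the bound of Theorem 2 for linear rules.*

**Proposition 2** (Arbitrary rules). *Let $H_k\equiv1$, $N\ge\kappa$ and $T<\min\{\tau,\lfloor\alpha\kappa/2\rfloor\}$. No rule, even a nonlinear or randomized one, reaches accuracy $1/4$ in $T$ ticks with probability above $1/2$ on every instance.*

**Lemma 2** (Capped momentum). *There are absolute constants $c_0,C>0$ with the following property. Let $H_k\equiv1$, let $G$ be an integer with $1\le G\le\tau$ and $G\le\max\{1,c_0/\alpha\}$, and put $\beta=1-1/G$. Let $\Phi$ be $1$-smooth and $m$-strongly convex with minimizer $p$, where $m\ge1/(G\tau)$. Count ticks from any starting time, and suppose that for $t\ge1$ the active workers send*
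$$y_t-\nabla\Phi(y_t),\qquad y_t=x_{t-1}+\beta(x_{t-1}-x_{t-2}).$$
*Under every $(\alpha,\tau)$-schedule, with $\Delta=\max_{-\tau\le j\le0}\|x_j-p\|$,*
$$\|x_t-p\|^2\le C\tau^3e^{-t/(100\tau)}\Delta^2.$$

**Theorem 3** (Matching upper bounds). *Let $H_k\equiv1$ and $0<\varepsilon<1$. In every dimension and for every $N$, Algorithm 1 is a linear rule that reaches accuracy $\varepsilon$ in*
$$O\Big(\big(\tau+\sqrt{\kappa(1+\alpha\tau)}\big)\log(\tau\kappa)\log(\kappa/\varepsilon)\Big)$$
*ticks. There is also a time-invariant rule with rate $\Omega\big(1/(\tau+\sqrt\kappa+\alpha\kappa)\big)$.*

When $\tau\le\alpha\kappa$ we have $\tau\le\sqrt{\alpha\tau\kappa}$, so Theorems 1–3 give the last two rows of Table 1. When $\tau$ is of order $\alpha\kappa$ and $N\ge\kappa$, Proposition 2 shows that nonlinear rules also need order $\alpha\kappa$ ticks.

## 6 CONCLUSION

Under the conditions of Table 1, averaging stale states back in slows optimal linear consensus momentum by a factor $\sqrt{1+\alpha\tau}$, up to logarithms. Fixed coefficients limit the speedup to order $1/\alpha$. Both costs come from the absence of a rejoining protocol. With an exchange at every tick, a returning worker could take weight zero until it has heard two consecutive averages, and the fleet would then run Nesterov's method exactly.

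Our results do not cover AdamW, norm preservation or delayed exchanges. The upper bounds assume dense exchanges and a shared assist. The optimal complexity remains open for fleets smaller than Theorem 2 requires, and for nonlinear rules when $\tau\ll\alpha\kappa$.

## 7 AI USE STATEMENT

This paper and its proofs were written by an AI model. The proofs have not been machine-checked, and no experiments were run.

## A PROOFS FOR SECTION 5

### A.1 Standard facts

**(F1) Chebyshev's extremal property.** Suppose a polynomial $P$ of degree at most $D$ has $P(0)=1$ and $|P|\le\varepsilon$ on $[l,rl]$, where $l>0$ and $r\ge4$. Then $1/\varepsilon\le\big(\frac{\sqrt r+1}{\sqrt r-1}\big)^D$. In particular, $D\ge\frac{\sqrt r}4\log(1/\varepsilon)$.

**(F2) Schwarz–Pick.** If $\chi$ is analytic with positive real part on $|z|<r$, then $|\chi'(z)|\le2r\operatorname{Re}\chi(z)/(r^2-|z|^2)$.

**(F3) Inexact gradient step.** Let $\Phi$ be convex and $1$-smooth, and let $x=y-\nabla\Phi(y)+e$. For all $u$,
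$$\Phi(x)-\Phi(u)\le\tfrac12\|y-u\|^2-\tfrac12\|x-u\|^2+\langle e,x-u\rangle.$$
*Proof.* Smoothness and convexity bound the left side by $\langle\nabla\Phi(y),x-u\rangle+\frac12\|x-y\|^2$. Substitute $\nabla\Phi(y)=y-x+e$.

**(F4) Nesterov's potential** (Nesterov, 2004; Bansal & Gupta, 2019). Let $\Psi$ be $1$-smooth and $\sigma^2$-strongly convex with minimizer $x^\star$. Put
$$V(z,z')=\Psi(z)-\Psi(x^\star)+\tfrac12\|\sigma(z'-x^\star)+z-z'\|^2.$$
If $c=z+\frac{1-\sigma}{1+\sigma}(z-z')$, then $V(c-\nabla\Psi(c),z)\le(1-\sigma)V(z,z')$.

**(F5) One round on a quadratic.** Let $f(x)=\frac a2(x-x^\star)^2$ with $a=b/(1+b)$ and $b\ge0$. Step (1) is $\theta\leftarrow(\theta+q_k+bx^\star)/(1+b)$. An active worker therefore sends
$$u_kx_{k-1}+g_k(q_k+bx^\star),\qquad u_k=(1+b)^{-H_k},\quad g_k=\sum_{i=1}^{H_k}(1+b)^{-i}.$$
These coefficients satisfy $1-u_k=bg_k$ and $H_ku_k\le g_k\le H_k$.

### A.2 Proof of Lemma 1 (private echoes)

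*Proof.* Suppose the observations are $\Delta t$ windows apart. Both workers measure the same raw velocity $v^{\rm raw}$, and worker $r$ deducts its own echo $\lambda R\,\Delta t\,M_r$. Hence
$$M_r\leftarrow\mu M_r+(1-\mu)(v^{\rm raw}-\lambda RM_r).$$
Subtract the updates of the two workers. □

*Remark 1.* PACE uses $\mu=0.5$ and $\mu_{\rm eff}\ge2.5$. In the printed algorithm, a buffer mismatch on such a coordinate therefore at least doubles at each observation. That update alone cannot explain the buffer recovery reported in its experiments.

### A.3 Proof of Theorem 1 (time-invariant rules)

*Proof.* Assume $\gamma>0$. Take $f(x)=x^2/(2\kappa)$ and $x_0=1$. In (F5), write $g=g_k$ and $A=1-u_k$, so that $0<A\le H/\kappa$.

Fix $w\in[0,\alpha]$ and a group of $\alpha N$ workers. Independently in each round, with probability $w/\alpha$, the group is absent for that round alone. It then contributes $x_{k-1}$. Writing bars for expectations,
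$$\bar x_k-\bar x_{k-1}=(1-w)(g\bar q_k-A\bar x_{k-1}).\tag{2}$$

By the rate assumption, $X_w(z)=\sum_{k\ge0}\bar x_kz^k$ is analytic on the disc $|z|<r=e^{\gamma H}$. So is $Y_w=(1-z)X_w-1$, the generating function of the increments. Let $\Lambda(z)=\sum_j\ell_jz^j$ and $s=w/(1-w)$. As formal power series, (2) says
$$(1+s-g\Lambda)Y_w=-AzX_w.$$
Multiply this by $Y_0$, and subtract $Y_w$ times the same identity at $w=0$. The rule cancels, leaving $sY_0Y_w=Az(X_w-X_0)$. Now multiply by $(1-z)/z$ to obtain
$$Y_w\,(A-s\psi)=AY_0,\qquad \psi(z)=(1-z)Y_0(z)/z.\tag{3}$$
All functions in (3) are analytic on the disc, because $Y_0(0)=0$.

Suppose $\psi(z)=A/s$ for some $s>0$. Then $z\ne0$, since $\psi(0)=-A$. Equation (3) gives $Y_0(z)=0$, hence $\psi(z)=0$, a contradiction. As $w$ ranges over $(0,\alpha]$, this shows that $\psi$ omits the ray $[A',\infty)$, where $A'=A(1-\alpha)/\alpha$.

The principal root $\chi=\sqrt{1-\psi/A'}$ is therefore analytic with positive real part. Since $Y_0(1)=-1$, we have $\psi(1)=0$ and $\psi'(1)=1$. Applying (F2) at $z=1$ gives $1/(2A')\le2r/(r^2-1)$. Thus
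$$2\gamma H\le r-\frac1r\le4A'\le\frac{4H(1-\alpha)}{\alpha\kappa}.$$

For the second bound, take $f(x)=ax^2/2$ with no absences. Then $x_k$ is a polynomial in $a$ of degree at most $kH$, equal to $1$ at $a=0$. By (F1) on $[1/\kappa,1]$, we have $kH\ge\frac{\sqrt\kappa}4(\gamma kH-\log C)$. Let $k\to\infty$. □

### A.4 Proof of Theorem 2 (all linear rules)

*Proof.* Let $\bar b=\alpha/(4\tau)$. We use the quadratics of (F5) with $b\in[0,\bar b]$, $x_0=0$ and $x^\star=1$. For each $b$ we build a random schedule, in such a way that $\mathbb E\hat x$ is a polynomial of low degree in $b$.

**Target fractions.** Put $c_k=H_k/(1+H_k\bar b)$, which does not depend on $b$, and define
$$\pi_k^{\rm fresh}=\frac{c_k}{g_k},\qquad \pi_k^{\rm idle}=c_k\Big(\frac1{H_k}-\frac{u_k}{g_k}\Big),\qquad \pi_k^{\rm old}=c_k(\bar b-b).$$
By (F5), these numbers are nonnegative and sum to one. Moreover,
$$\pi_k^{\rm idle}+\pi_k^{\rm old}=1-c_k/g_k\le1-c_k/H_k\le H_k\bar b.\tag{4}$$

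**The schedule.** Split the rounds greedily into maximal consecutive blocks of at most $\tau$ ticks. Two successive blocks together exceed $\tau$ ticks, so there are at most $2T/\tau+1$ blocks. All workers attend the exchange that ends a block.

Consider a block with rounds $s+1,\dots,s'$, and let $\nu_k=\lceil NH_k\bar b\rceil$. The hypothesis on the number of rounds gives
$$\sum_{k=s+1}^{s'}\nu_k\le N\tau\bar b+\alpha N/4=\alpha N/2.$$
Choose disjoint groups $U_k$ for $s<k<s'$ and $V_k$ for $s<k\le s'$, each of size $\nu_k$. Put $\nu=\sum_{s<k<s'}\nu_k$, $n=N-\nu$ and $\phi=n/N$. Every $U_k$ leaves after exchange $s$.

In each round $k<s'$, independently, one of three things happens.

- *Swap*, with probability $\pi_k^{\rm old}n/\nu_k$. The group $V_k$ leaves after exchange $k-1$ and stays away until exchange $s'$. The group $U_k$ returns at exchange $k$.
- *Idle*, with probability $\pi_k^{\rm idle}n/\nu_k$. The group $V_k$ is absent for round $k$ alone.
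- Otherwise, nobody leaves or returns.

In round $s'$, the group $V_{s'}$ independently idles with probability $(1-c_{s'}/g_{s'})n/\nu_{s'}$. Everyone returns at exchange $s'$.

By (4), these are valid probabilities. At most $\nu+\nu_k\le\alpha N$ workers are absent in round $k$, and each absence lies within one block. Every realization is thus an $(\alpha,\tau)$-schedule.

Each exchange inside the block has exactly $n$ participants, and the last has $N$. The counts depend on neither $b$ nor the random choices, so coefficients that depend on them are still constants.

**Expected dynamics.** The choice in round $k$ is independent of $x_0,\dots,x_{k-1}$. For $k<s'$, the expected fractions of participants holding the fresh value, $x_{k-1}$ and $x_s$ are the three target fractions. Writing bars for expectations, (F5) gives
$$\bar x_k=c_k\Big(\frac{\bar x_{k-1}}{H_k}+\bar q_k+\bar b\,\bar x_s+b\,(1-\bar x_s)\Big).\tag{5}$$
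Both $u_k$ and $g_k$ have cancelled, and $b$ multiplies no average later than $\bar x_s$.

At exchange $s'$, the returning group with index $k$ holds $x_{k-1}$ if round $k$ was a swap, and $x_s$ otherwise. That event is independent of both values. Among the other $n$ participants, the expected fresh fraction is $c_{s'}/g_{s'}$, and the rest hold $x_{s'-1}$. Using $1-u_{s'}=bg_{s'}$,
$$\begin{aligned}\bar x_{s'}={}&\phi\Big(\bar x_{s'-1}+c_{s'}\big(\bar q_{s'}+b(1-\bar x_{s'-1})\big)\Big)+(1-\phi)\bar x_s\\&+\phi(\bar b-b)\sum_{s<k<s'}c_k(\bar x_{k-1}-\bar x_s).\end{aligned}\tag{6}$$

**Degree count.** By linearity, $\bar q_k$ is a fixed combination of $\bar x_0,\dots,\bar x_{k-1}$. Suppose $\bar x_0,\dots,\bar x_s$ are polynomials in $b$ of degree at most $D$. Induction in (5) gives degree at most $D+1$ inside the block, and (6) gives degree at most $D+2$ at its end. Hence $P(b)=1-\mathbb E\hat x$ is a polynomial of degree at most $4T/\tau+2$.

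At $b=0$ every average is zero, so $P(0)=1$. For $b\in[1/(\kappa-1),\bar b]$, the curvature lies in $[1/\kappa,1]$, so $|P(b)|\le\varepsilon$. The endpoints of this interval have ratio $r=\alpha(\kappa-1)/(4\tau)\ge4$. By (F1),
$$T\ge\frac{\sqrt{\alpha\tau(\kappa-1)}}{32}\log\frac1\varepsilon-\frac\tau2.$$
The first bound follows from $\tau\le\frac14\sqrt{\alpha\tau(\kappa-1)}$.

With no absences, $1-\hat x$ is a polynomial in the curvature $a$ of degree at most $T$, equal to $1$ at $a=0$. Applying (F1) on $[1/\kappa,1]$ gives the second bound. □

### A.5 Proof of Proposition 1 (private buffers)

*Proof.* We use schedules in which each worker is either always active or never active. A worker of the second kind leaves again as soon as it returns, so it applies no assist and its buffer is irrelevant.

For Theorem 1, let a rational fraction $w\le\alpha$ of the fleet idle in every round. Then (2) holds deterministically. Each $x_k$ is continuous in $w$, so the uniform bound $|x_k|\le Ce^{-\gamma kH}$ extends to all real $w\in[0,\alpha]$. The rest of the proof is unchanged.

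For Theorem 2, take $b$ rational, so that the target fractions are rational, and let $J=\lfloor\tau/H\rfloor$. For a suitable integer $n$, use:

- $n\pi^{\rm fresh}$ workers that are always active;
- $n\pi^{\rm idle}$ workers that idle in every round;
- $J$ groups of size $n\pi^{\rm old}$, where group $j$ attends only the exchanges congruent to $j$ modulo $J$.

By (4), the absent fraction is at most $JH\bar b\le\alpha$. Equation (5) now holds deterministically with $s=k-J$. At the horizon, the degree is therefore at most $\lceil T/(JH)\rceil\le2T/\tau+1$. The bound $|P|\le\varepsilon$ extends from rational $b$ by continuity, and (F1) applies as before. □

### A.6 Proof of Proposition 2 (arbitrary rules)

*Proof.* Let $x_0=0$ and $\nu=\lceil N/\kappa\rceil\le2N/\kappa$, so that $(T+1)\nu\le\alpha N$. Take disjoint groups $U_1,V_1,\dots,U_T,V_T$ of size $\nu$. Every $U_k$ leaves at the start, and everyone has returned by exchange $T+1\le\tau$. Put $w=\nu/(N-T\nu)\in[1/\kappa,1)$.

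In the first instance, the curvature is $a_1=1/\kappa$, the minimizer is $1$, and every round is a swap as in A.4. In the second there are no swaps, the curvature is $a_2=w+(1-w)a_1$, and the minimizer is $(1-w)a_1/a_2\in(0,\frac12]$. Both instances give
$$x_k=(1-w)\big((1-a_1)(x_{k-1}+q_k)+a_1\big),\qquad k\le T.$$
The output therefore has the same distribution in both. Accuracy $1/4$ requires $\hat x\ge3/4$ in the first and $\hat x\le5/8$ in the second. □

### A.7 Proof of Lemma 2 (capped momentum)

*Proof.* Normalize $p=0$ and $\Phi(0)=0$. If $\Delta=0$, all later averages vanish, so assume $\Delta>0$. If the run is finite, continue it indefinitely under any admissible schedule.

Let $\omega_{tj}$ be the number of workers returning at exchange $t$ with state $x_j$, divided by the number active in round $t$. Rearranging the average gives
$$x_t=y_t-\nabla\Phi(y_t)+e_t,\qquad e_t=\sum_{j=t-\tau}^{t-1}\omega_{tj}(x_j-x_t).$$
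The pairs $(j,t)$ with $j<i\le t$ count workers that are absent in round $i$. Hence, for every $i$,
$$\sum_{(j,t):\,j<i\le t}\omega_{tj}\le\omega:=\frac{\alpha}{1-\alpha}.\tag{7}$$
Put $\vartheta=\omega G$. We have $\vartheta\le1/3$ if $G=1$, and $\vartheta\le4c_0/3$ otherwise. We take $c_0\le3/16$.

Define
$$v_t=x_t-x_{t-1},\qquad h_t=\tfrac12\|x_t\|^2,\qquad\delta_t=h_t-h_{t-1},$$
$$K_t=\tfrac12\beta(1+\beta)\|v_{t-1}\|^2,\qquad B_t=\sum_j\omega_{tj}(h_t-h_j).$$
Then $\frac12\|y_t\|^2=h_{t-1}+\beta\delta_{t-1}+K_t$ and $\langle x_j-x_t,x_t\rangle=h_j-h_t-\frac12\|x_j-x_t\|^2$. So (F3) with $u=0$ gives
$$\Gamma_t:=\beta\delta_{t-1}-\delta_t+K_t-B_t\ \ge\ \Phi(x_t)+\tfrac12\sum_j\omega_{tj}\|x_t-x_j\|^2\ \ge\ \frac{h_t}{G\tau}.\tag{8}$$

**Weights.** Fix a target time $t_*\ge1$, and let $\rho_t=\exp(\min\{t,t_*\}/(100\tau))$ for $t\ge0$. These weights are bounded and satisfy $\rho_t\le\rho_{t+1}\le(1+0.02/\tau)\rho_t$. They grow by a factor of at most $1.1$ over $\tau$ ticks.

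Superscripts $\pm$ denote positive and negative parts. Since $h_t\ge0$, we have $\liminf_t\delta_t^-=0$. Choose $n\ge t_*$ with $\rho_n\delta_n^-\le\Delta^2$. For a sequence $a_t$, write $[a]=\sum_{t=1}^n\rho_ta_t$. The symbol $I$ denotes any term bounded by an absolute constant times $\tau\Delta^2$.

**Step 1: the distance recursion.** Write $h_t-h_j=\sum_{j<i\le t}\delta_i$ and use (7) to get
$$[B^-]\le1.1\,\omega[\delta^-]+I\le\frac{0.4}G[\delta^-]+I.\tag{9}$$
Since $\Gamma_t\ge0$, we have $\delta_t^+\le\beta\delta_{t-1}^++K_t+B_t^-$. Also $1-\beta(1+0.02/\tau)\ge0.9/G$, because $G\le\tau$. Summing gives
$$0.9[\delta^+]\le G[K]+0.4[\delta^-]+GI.$$
Summation by parts and (8) give
$$[\delta^-]-[\delta^+]=-[\delta]\le\frac{0.02}\tau[h]+I\le0.02\,G[\Gamma]+I.$$
Combining the last two displays,
$$[\delta^-]\le G\big(2[K]+0.04[\Gamma]+I\big).\tag{10}$$

Now sum the definition of $\Gamma_t$ with weights $\rho_t$. In the sum of $\beta\delta_{t-1}-\delta_t$, the coefficient of $\delta_t$ for $1\le t<n$ is $\beta\rho_{t+1}-\rho_t\in[-\rho_t/G,0]$. The last term $-\rho_n\delta_n$ is at most $\Delta^2$. Using (9) and then (10),
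$$[\Gamma]\le[K]+\frac{1.4}G[\delta^-]+I\le3.8[K]+0.056[\Gamma]+I.$$
Since $K_t\le\beta\|v_{t-1}\|^2$, it follows that
$$[\Gamma]\le5\beta\,[\|v\|^2]+I.\tag{11}$$
If $G=1$, then $\beta=0$ and $[\Gamma]\le I$. In Steps 2 and 3 we assume $G\ge2$, so $\vartheta\le4c_0/3\le1/4$.

**Step 2: the energy recursion.** Let $E_t=\Phi(x_t)+\frac12\|v_t\|^2$. Applying (F3) with $u=x_{t-1}$, and using $1-\beta^2\ge1/G$,
$$E_t\le E_{t-1}-\frac{\|v_{t-1}\|^2}{2G}+\|e_t\|\|v_t\|.\tag{12}$$
Sum with weights $\rho_t$, use $E_n\ge\frac12\|v_n\|^2$, and multiply by $2G\le2\tau$:
$$[\|v\|^2]\le0.04[E]+2G\big[\|e\|\|v\|\big]+I.\tag{13}$$

**Step 3: the rejoin errors.** For $0\le s<n$, let $W_s=\{s+1,\dots,\min(s+G,n)\}$ and $\epsilon_s=\sum_{t\in W_s}\|e_t\|$. Since $\|v_t\|\le\sqrt{2E_t}$, inequality (12) implies $\sqrt{E_t}\le\sqrt{E_{t-1}}+\sqrt2\|e_t\|$. Therefore
$$\|v_t\|\le P_s:=\sqrt{2E_s}+2\epsilon_s\qquad(t\in W_s).$$

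Split the terms $\omega_{tj}\|x_t-x_j\|$ that bound $\epsilon_s$ according to when the worker left.

- If $j\ge s$, use $\|x_t-x_j\|\le\sum_{j<i\le t}\|v_i\|$. By (7), these terms total at most $\omega GP_s$.
- If $j<s$, the worker is absent in round $s+1$, so these terms have total weight at most $\omega$. Apply Cauchy–Schwarz and (8).

With $\widehat\Gamma_s=\frac1G\sum_{t\in W_s}\Gamma_t$, we obtain $\epsilon_s\le\vartheta P_s+(2\vartheta\widehat\Gamma_s)^{1/2}$. Since $\vartheta\le1/4$, this gives $\epsilon_s^2\le16\vartheta^2E_s+16\vartheta\widehat\Gamma_s$. By Young's inequality,
$$\sum_{t\in W_s}\|e_t\|\|v_t\|\le\epsilon_sP_s\le\sqrt\vartheta E_s+\Big(2+\frac1{2\sqrt\vartheta}\Big)\epsilon_s^2\le C\sqrt\vartheta\,(E_s+\widehat\Gamma_s).$$

Sum over $s$, with weight $G$ for $s=0$ and weight $\rho_s$ for $s\ge1$. Each $t$ receives total weight between $G\rho_t/1.1$ and $2G\rho_t$. Thus
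$$G\big[\|e\|\|v\|\big]\le C\sqrt\vartheta\,([E]+[\Gamma])+I.$$
By (8) and (11), $[E]\le5.5[\|v\|^2]+I$. Substituting into (13),
$$[\|v\|^2]\le(0.22+C\sqrt\vartheta)[\|v\|^2]+I.$$
Choose $c_0$ so that this coefficient is at most $1/2$. Then $[\|v\|^2]\le I$, and (11) gives $[\Gamma]\le I$.

In both cases, (8) yields $\rho_{t_*}h_{t_*}\le G\tau[\Gamma]\le C\tau^3\Delta^2$, which is the claim. □

*Remark 2.* A burst of returning workers can make $e_t$ large. The proof works because the same burst adds the variance term in (8), which pays for it in Step 3.

### A.8 Proof of Theorem 3 (matching upper bounds)

*Proof.* Every assist in Algorithm 1 is a fixed combination of past averages, so the rule is linear.

**One phase.** With anchor $c$, an active worker sends $y_t-\nabla\Phi_c(y_t)$, where
$$\Phi_c(x)=\frac m2\|x-c\|^2+\frac{f((1-m)x+mc)}{1-m}.$$
This function is $1$-smooth and $m$-strongly convex, so Lemma 2 applies.

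Let $f_\zeta$ be the Moreau envelope of $f$ with parameter $\zeta=(1-m)/m$, and put $\Psi=f_\zeta/m$. The conjugate $f_\zeta^*=f^*+\frac\zeta2\|\cdot\|^2$ is $(1+\zeta)$-strongly convex and $(\kappa+\zeta)$-smooth. Hence $\Psi$ is $1$-smooth and $\sigma^2$-strongly convex, and its minimizer is $x^\star$.

Let $p$ minimize $\Phi_c$, and put $y=(1-m)p+mc$. Optimality gives $\nabla f(y)=m(c-p)=(c-y)/\zeta$. Thus $y$ is the proximal point of $c$, and $p=c-\nabla\Psi(c)$.

Write $p_i$ for this point in phase $i$. Let $\Delta_i$ be the largest distance from $p_i$ to the last $\tau+1$ averages before the phase. Put $\xi=\sigma^2/36\ge1/(36\kappa)$. For $C_1$ large enough, Lemma 2 places the last $\tau+1$ averages of the phase within $\xi\Delta_i$ of $p_i$.

**Across phases.** Let $V_i=V(z_i,z_{i-1})$ as in (F4). Let $D_i$ be the largest distance from $z_i$ to the last $\tau+1$ averages of phase $i$. Then $D_0=0$ and $D_i\le2\xi\Delta_i$.

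Since $\|\nabla\Psi\|^2\le2(\Psi-\Psi(x^\star))$, the function $\sqrt V$ is $1$-Lipschitz in its first argument. By (F4),
$$\sqrt{V_i}\le(1-\sigma/2)\sqrt{V_{i-1}}+\xi\Delta_i.$$
By strong convexity and (F4), both $z_{i-1}$ and $p_i$ lie within $\sqrt{2V_{i-1}}/\sigma$ of $x^\star$. With $S_i=\sqrt{V_i}+D_i$, it follows that $\Delta_i\le3S_{i-1}/\sigma$. Hence
$$S_i\le(1-\sigma/2+9\xi/\sigma)S_{i-1}=(1-\sigma/4)S_{i-1}.$$

We have $S_0\le\|x_0-x^\star\|$ and $\|z_i-x^\star\|\le\sqrt2S_i/\sigma$, so $O(\sigma^{-1}\log(\kappa/\varepsilon))$ phases suffice. Each lasts $O(\tau\log(\tau\kappa))$ ticks. The first claim follows from
$$\tau/\sigma\le\tau+\sqrt{\kappa\tau/G},\qquad \tau/G=O(1+\alpha\tau).$$

**The time-invariant rule.** Take $G=\max\{1,\min\{\lceil\sqrt\kappa\rceil,\lfloor c_0/\alpha\rfloor\}\}$ and $q_t=(1-1/G)(x_{t-1}-x_{t-2})$. Apply Lemma 2 with $\Phi=f$, $m=1/\kappa$, and $\tau$ replaced by
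$$\tau'=\max\{\tau,G,\lceil\kappa/G\rceil\}=O(\tau+\sqrt\kappa+\alpha\kappa).$$
The rule has rate $1/(200\tau')$. □
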